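# A Renewal-Equation Proof of the CLTs for Subcanonical Debiased MLMC

Claude

*Autonomous unpublished manuscript*

**Abstract** Zheng, Blanchet and Glynn obtained central limit theorems (CLTs) for Monte Carlo estimators whose samples have finite variance and whose generation times have infinite mean, with Pareto-type tails of index $\alpha\in(0,1]$. We derive both of their CLTs from one elementary inequality, proved by subtracting two renewal equations. No functional limit theorem, maximal inequality or Poissonization is used. The method also proves their infinite variance theorem when $\alpha=1$. For $\alpha<1$, we show that this last theorem is false as stated, and we prove it under an added tail independence condition. Finally, when the variance is finite and positive, the usual normal confidence interval is asymptotically valid for every distribution of the generation time.

**Keywords** Budget-constrained estimation · Central limit theorems · Renewal equation · Infinite mean generation time · Debiased MLMC

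## 1 Introduction

A simulator with a fixed computing budget does not know in advance how many samples it will produce. Let $(X_j,\tau_j)$, $j\ge1$, be independent and identically distributed (iid) copies of a pair $(X,\tau)$. Here $X$ is a sample with mean $z$, and $\tau\in(0,\infty)$ is the time needed to generate it. The two may be dependent. Put

$$\xi=X-z,\qquad \xi_j=X_j-z,\qquad S_n=\xi_1+\cdots+\xi_n,\qquad T_n=\tau_1+\cdots+\tau_n .$$

A budget $c$ yields $N(c)=\max\{n\ge0:T_n\le c\}$ samples. Their average $\bar X_{N(c)}$ has error $S_{N(c)}/N(c)$; we set $\bar X_0=z$. When $E(\tau)$ and $\mathrm{Var}(X)$ are finite, this error obeys a CLT with rate $c^{-1/2}$; see [8].

Debiased multi-level Monte Carlo (MLMC) algorithms [12] can have $E(\tau)=\infty$. The main results of Zheng, Blanchet and Glynn [16] are two CLTs for this setting, restated below as Theorems 1 and 2. Their proof of the first uses an index-one stable limit, an analysis of its centering constants, Donsker's theorem and a random time change. Their proof of the second uses two functional limit theorems, shows by truncation and Poissonization that the limits are independent, and again changes time.

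Other routes are known. Theorem 1 follows from the generalized weak law of large numbers [7, Sect. VII.7] and Anscombe's theorem [1], which rests on the ordinary CLT and Kolmogorov's inequality. This shortcut does not reach Theorem 2, in which the rescaled sample size stays random. Limits of that kind are known for additive functionals of Markov chains, through the asymptotic independence of two partial sums [4, 5, 9]. They are also known for coupled continuous time random walks [2, 10, 14]. The closest general result is [14, Theorem 3.6], which requires joint convergence in Skorokhod space and continuity of a composition map there; see [3] for a recent account.

Our proof compares the transform of the stopped sum directly with the generating function of the sample size. Both satisfy renewal equations. The generating function is monotone in the budget, so its own equation bounds the term that couples $X$ with $\tau$. This gives Lemma 1, which replaces the independence argument and the time change together. First-step equations for such transforms are classical (see [11]), as is the inversion used in Lemma 2 (see [6]). Our contribution is the comparison in Lemma 1 and the resulting proofs; we have not found this comparison in the literature.

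Section 2 proves Theorems 1 and 2, and then treats infinite variance. Section 3 gives applications to debiased MLMC. Section 4 shows that Theorem 3(b) of [16] needs an additional hypothesis.

## 2 The Limit Theorems When $E(\tau)=\infty$

We use the standard continuity theorems for transforms, including the following mixed form. If $V_c,V\ge0$ and

$$E(e^{i\theta A_c-\lambda V_c})\to E(e^{i\theta A-\lambda V})\qquad\text{for all }\theta\in\mathbb R,\ \lambda>0,$$

then $(A_c,V_c)\Rightarrow(A,V)$. Limits are taken as $c\to\infty$ unless stated otherwise. We write $E(Z;A)$ for the expectation of $Z$ over the event $A$.

Let $K(x)=\min\{n\ge0:T_n>x\}$. Thus $K(x)=0$ for $x<0$, and $K(x)=N(x)+1$ for $x\ge0$.

**Lemma 1** *Let $\zeta$ be a complex function of $(X,\tau)$ with $|\zeta|\le w<1$, and let $\zeta_j$ be the same function of $(X_j,\tau_j)$. For $q\in(0,1)$, $\varepsilon>0$ and $c\ge0$,*

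$$\Big|E\Big(\prod_{j=1}^{K(c)}\zeta_j\Big)-E\big(q^{K(c)}\big)\Big|\le\frac{|E(\zeta)-q|+\varepsilon(1-q)+2P(|\zeta-q|>\varepsilon)}{1-w}.\tag{1}$$

*Proof* Put $u(x)=E(\prod_{j\le K(x)}\zeta_j)$ and $v(x)=E(q^{K(x)})$. Both equal $1$ for $x<0$. For $x\ge0$, conditioning on the first pair gives

$$u(x)=E\big(\zeta\,u(x-\tau)\big),\qquad v(x)=q\,E\big(v(x-\tau)\big).$$

Since $v$ is nonincreasing, $\Delta_x=v(x-\tau)-v(x)$ lies in $[0,1]$. The equation for $v$ gives

$$E(\Delta_x)=(1-q)E\big(v(x-\tau)\big)\le1-q .$$

Subtracting the two equations, we get

$$(u-v)(x)=E\big(\zeta\cdot(u-v)(x-\tau)\big)+(E(\zeta)-q)\,v(x)+E\big((\zeta-q)\Delta_x\big).$$

Let $R=\sup_{x\le c}|u(x)-v(x)|\le2$. Splitting the last expectation according to whether $|\zeta-q|\le\varepsilon$ yields

$$R\le wR+|E(\zeta)-q|+\varepsilon(1-q)+2\sup_{0\le x\le c}E\big(\Delta_x;\,|\zeta-q|>\varepsilon\big).\tag{2}$$

Now use $\Delta_x\le1$ and solve for $R$. □

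The lemma converts any limit law for the sample size into a limit law for the estimator. Let $B$ be a standard Brownian motion.

**Proposition 1** *Suppose that $\sigma^2=\mathrm{Var}(X)<\infty$, that $m=m(c)\to\infty$, and that $N(c)/m\Rightarrow\nu$ with $0<\nu<\infty$ almost surely. Then, with $B$ independent of $\nu$,*

$$\Big(\frac{S_{N(c)}}{\sqrt m},\frac{N(c)}m\Big)\Rightarrow(\sigma B(\nu),\nu),\qquad\text{and hence}\qquad \sqrt m\,(\bar X_{N(c)}-z)\Rightarrow\frac{\sigma B(\nu)}{\nu}.$$

*Proof* Write $K=K(c)$. Fix $\theta\in\mathbb R$ and $\lambda>0$, and apply Lemma 1 with

$$\zeta=e^{i\theta\xi/\sqrt m-\lambda/m},\qquad w=e^{-\lambda/m},\qquad q=e^{-(\lambda+\sigma^2\theta^2/2)/m}.$$

Because $\xi$ has mean zero and finite variance, $E(\zeta)-q=o(1/m)$, and

$$mP(|\xi|>\eta\sqrt m)\le\eta^{-2}E\big(\xi^2;\,|\xi|>\eta\sqrt m\big)\to0\qquad(\eta>0).\tag{3}$$

Since $|\zeta-q|\le|\theta\xi|/\sqrt m+O(1/m)$, it follows that $P(|\zeta-q|>\varepsilon)=o(1/m)$. The right side of (1) therefore tends to $\varepsilon(\lambda+\sigma^2\theta^2/2)/\lambda$. As $\varepsilon$ is arbitrary,

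$$\lim E\big(e^{i\theta S_K/\sqrt m-\lambda K/m}\big)=\lim E(q^K)=E\big(e^{-(\lambda+\sigma^2\theta^2/2)\nu}\big)=E\big(e^{i\theta\sigma B(\nu)-\lambda\nu}\big).$$

Thus $(S_K/\sqrt m,K/m)\Rightarrow(\sigma B(\nu),\nu)$. It remains to discard the unfinished sample $\xi_K=S_K-S_{N(c)}$. For $t,\eta>0$,

$$P(|\xi_K|>\eta\sqrt m)\le P(K>tm)+tm\,P(|\xi|>\eta\sqrt m).$$

By (3), the right side vanishes when we let $c\to\infty$ and then $t\to\infty$. □

The limit of the sample size is determined by the truncated mean

$$\mu(x)=E(\min(\tau,x))=\int_0^xP(\tau>y)\,dy .$$

**Lemma 2** *Let $\alpha\in(0,1]$ and $k>0$. Suppose that $m=m(c)$ satisfies $m\,\mu(cx)/c\to kx^{1-\alpha}$ for every $x>0$. Then $m\to\infty$ and $N(c)/m\Rightarrow D^{-\alpha}$, where $D>0$ has Laplace transform $E(e^{-sD})=\exp(-k\Gamma(2-\alpha)s^\alpha)$.*

*Proof* We have $m\to\infty$ because $\mu(c)/c\to0$. Also $\mu(cx)\le\max(1,x)\mu(c)$. Integration by parts and dominated convergence give, for $s>0$,

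$$m\big(1-E(e^{-s\tau/c})\big)=s^2\int_0^\infty e^{-sx}\,\frac{m\,\mu(cx)}c\,dx\to k\Gamma(2-\alpha)s^\alpha .\tag{4}$$

Hence $T_{\lceil mt\rceil}/c\Rightarrow t^{1/\alpha}D$ for each $t>0$. If $t$ is not an atom of $D^{-\alpha}$, then

$$P(N(c)\ge mt)=P(T_{\lceil mt\rceil}\le c)\to P(D^{-\alpha}\ge t).\qquad\square$$

We can now prove the two CLTs of [16]. The tail formulas (5) and (6) below are assumed there to be exact for large $x$; we need only asymptotic equivalence.

**Theorem 1** *Suppose that $\sigma^2=\mathrm{Var}(X)<\infty$ and*

$$P(\tau>x)\sim a\,x^{-1}(\log x)^\gamma(\log\log x)^\delta\qquad(x\to\infty),\tag{5}$$

*where $a>0$, and either $\gamma>-1$, or $\gamma=-1$ and $\delta\ge-1$. Then*

$$\sqrt{c/r(c)}\,(\bar X_{N(c)}-z)\Rightarrow\sigma N(0,1),$$

*where*

$$r(c)=\begin{cases}\frac a{1+\gamma}(\log c)^{1+\gamma}(\log\log c)^\delta,&\gamma>-1;\\[2pt] \frac a{1+\delta}(\log\log c)^{1+\delta},&\gamma=-1<\delta;\\[2pt] a\log\log\log c,&\gamma=-1=\delta.\end{cases}$$

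*Proof* In each case $r(x)\to\infty$ and $r'(x)\sim P(\tau>x)$, so $\mu(x)\sim r(x)$. Moreover, $r(cx)/r(c)\to1$ for fixed $x>0$. Lemma 2 therefore applies with $m=c/r(c)$ and $\alpha=k=1$, in which case $D=1$. Apply Proposition 1 with $\nu=1$. □

*Remark 1* In [16], the denominator in the middle case of $r$ is misprinted as $1+\gamma$, which is zero there.

Let $S_\alpha(1,\beta,0)$ denote a stable variable in the parametrization of [13, 16]. For $\alpha\ne1$, put

$$C_\alpha=\frac{1-\alpha}{\Gamma(2-\alpha)\cos(\pi\alpha/2)}.$$

For $\alpha\in(0,1)$, the variable $S_\alpha(1,1,0)$ is positive, with Laplace transform $\exp(-s^\alpha/\cos(\pi\alpha/2))$; see [13, Proposition 1.2.12]. Let $\nu_\alpha$ have the law of $S_\alpha(1,1,0)^{-\alpha}$.

**Theorem 2** *Suppose that $\sigma^2=\mathrm{Var}(X)<\infty$ and*

$$P(\tau>x)\sim a\,x^{-\alpha}\qquad(x\to\infty),\tag{6}$$

*where $a>0$ and $\alpha\in(0,1)$. Put $\kappa=(a/C_\alpha)^{1/\alpha}$. Then, with $B$ independent of $\nu_\alpha$,*

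$$(c/\kappa)^{\alpha/2}(\bar X_{N(c)}-z)\Rightarrow\frac{\sigma B(\nu_\alpha)}{\nu_\alpha}.$$

*Proof* Here $\mu(x)\sim ax^{1-\alpha}/(1-\alpha)$. Lemma 2 applies with $m=(c/\kappa)^\alpha=C_\alpha c^\alpha/a$ and $k=C_\alpha/(1-\alpha)$. Since $k\Gamma(2-\alpha)=1/\cos(\pi\alpha/2)$, the variable $D$ has the law of $S_\alpha(1,1,0)$. Apply Proposition 1 with $\nu=\nu_\alpha$. □

This completes the proof of the main results. We now turn to infinite variance. As in [16], suppose that $X$ is in the domain of attraction of $S_\rho(1,\beta,0)$, with $\rho\in(1,2)$ and $P(|X|>x)\sim bx^{-\rho}$ for some $b>0$. Put $d=(b/C_\rho)^{1/\rho}$, and let $Y$ be the Lévy process for which $Y(1)$ has the law of $S_\rho(1,\beta,0)$. Define $\psi$ by $E(e^{i\theta dY(t)})=e^{-t\psi(\theta)}$. The classical stable limit theorem for a deterministic number of summands ([7, Sect. XVII.5], [15, Sect. 4.5]) states, in terms of characteristic functions, that

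$$E\big(e^{i\theta\xi/m^{1/\rho}}\big)=1-\psi(\theta)/m+o(1/m)\qquad(m\to\infty).\tag{7}$$

**Theorem 3** *Let $X$ be as just described.*

*(a) If $\tau$ satisfies the hypotheses of Theorem 1, then*

$$(c/r(c))^{1-1/\rho}(\bar X_{N(c)}-z)\Rightarrow d\,Y(1).$$

*(b) If $\tau$ satisfies the hypotheses of Theorem 2, and in addition*

$$c^\alpha P\big(|X|>\varepsilon c^{\alpha/\rho},\ \tau>\varepsilon c\big)\to0\qquad\text{for every }\varepsilon>0,\tag{8}$$

*then, with $Y$ independent of $\nu_\alpha$,*

$$(c/\kappa)^{\alpha(1-1/\rho)}(\bar X_{N(c)}-z)\Rightarrow\frac{d\,Y(\nu_\alpha)}{\nu_\alpha}.$$

*Remark 2* Condition (8) holds, for example, when $X$ and $\tau$ are independent. It is absent from [16], but Sect. 4 shows that it cannot simply be dropped.

*Proof* Take $m$ and $\nu$ from the proof of Theorem 1 or 2, with $\alpha=1$ in case (a). Let $Y$ be independent of $\nu$, and put $h=m^{1/\rho}$ and $K=K(c)$. For all $\varepsilon,\eta>0$,

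$$mP(|\xi|>\varepsilon h)=O(1),\qquad mP(|\xi|>\varepsilon h,\ \tau>\eta c)\to0 .\tag{9}$$

The second relation follows from (8) in case (b). In case (a), it holds because $cP(\tau>\eta c)/r(c)\to0$.

Let $U(x)=E(K(x))=\sum_{n\ge0}P(T_n\le x)$. Restarting at the first renewal in $(x-y,x]$ shows that

$$U(x)-U(x-y)\le U(\min(y,c))\qquad(x\le c,\ y\ge0).\tag{10}$$

Markov's inequality gives $U(y)\le e/(1-E(e^{-\tau/y}))$ for $y>0$. By (4), there is thus a constant $C$ with $\limsup U(\eta c)/m\le C\eta^\alpha$ for all $\eta>0$. Now

$$H(\varepsilon):=E\big(U(\min(\tau,c));\,|\xi|>\varepsilon h\big)\le U(\eta c)P(|\xi|>\varepsilon h)+U(c)P(|\xi|>\varepsilon h,\ \tau>\eta c).$$

Using (9) and then letting $\eta\to0$, we obtain $H(\varepsilon)\to0$ for each $\varepsilon>0$. This will take the place of (3).

Fix $\theta\ne0$ and $\lambda>0$, put $\omega=\mathrm{Im}\,\psi(\theta)$, and take

$$\zeta=e^{i\theta\xi/h-(\lambda-i\omega)/m},\qquad w=e^{-\lambda/m},\qquad q=e^{-(\lambda+\mathrm{Re}\,\psi(\theta))/m}.$$

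By (7), $E(\zeta)-q=o(1/m)$. Since $q^j-q^l\le(1-q)(l-j)$ for integers $0\le j\le l$, (10) gives $\Delta_x\le(1-q)U(\min(\tau,c))$ for $0\le x\le c$. For large $c$, the supremum in (2) is therefore at most $(1-q)H(\varepsilon/(2|\theta|))=o(1/m)$. As in Proposition 1, we conclude that

$$E\big(e^{i\theta S_K/h}g(K/m)\big)\to E\big(e^{i\theta dY(\nu)}g(\nu)\big)\tag{11}$$

for $g(t)=e^{-(\lambda-i\omega)t}$.

As $\lambda>0$ varies, these functions span a dense subspace of $C_0[0,\infty)$, by the Stone–Weierstrass theorem. So (11) also holds for $g(t)=e^{-\lambda t}$. The case $\theta=0$ is Lemma 2. Hence $(S_K/h,K/m)\Rightarrow(dY(\nu),\nu)$.

Finally, by (10),

$$\begin{aligned}P(|\xi_K|>\varepsilon h)&=\sum_{n\ge0}P\big(c-\tau_{n+1}<T_n\le c,\ |\xi_{n+1}|>\varepsilon h\big)\\&=E\big(U(c)-U(c-\tau);\,|\xi|>\varepsilon h\big)\le H(\varepsilon)\to0 .\end{aligned}$$

We may therefore replace $K$ by $N(c)$. Dividing the first coordinate by the second proves both parts. □

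## 3 Applications to Debiased MLMC

In the debiased estimators for stochastic differential equations of [12], a sample is computed at a random level $M$, at cost $\tau=2^M$. When $E(2^M)=\infty$, such a cost does not have a regularly varying tail. The confidence intervals of [16] are therefore obtained by artificially delaying the completion of each sample. Proposition 1 has no tail hypothesis, and it shows that the delay is unnecessary.

**Corollary 1** *Suppose that $0<\sigma^2=\mathrm{Var}(X)<\infty$, and let $\hat\sigma(c)$ be the sample standard deviation of $X_1,\dots,X_{N(c)}$. For every distribution of $\tau$ on $(0,\infty)$, and any dependence between $X$ and $\tau$,*

$$\frac{\sqrt{N(c)}\,(\bar X_{N(c)}-z)}{\hat\sigma(c)}\Rightarrow N(0,1).$$

*Proof* Take $m=c/\mu(c)$, which tends to infinity. For $n\ge1$,

$$P(N(c)<n)=P(T_n>c)\le\frac{E(\min(T_n,c))}{c}\le\frac nm .$$

Since $1-e^{-y}\ge\min(y,1)/2$ for $y\ge0$, we also have

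$$P(N(c)\ge n)\le e\,\big(E(e^{-\tau/c})\big)^n\le e^{1-n/(2m)} .$$

Every sequence of budgets tending to infinity therefore has a subsequence along which $N(c)/m\Rightarrow\nu$, for some $\nu$ with values in $(0,\infty)$. The proof of Proposition 1 applies along this subsequence and gives

$$S_{N(c)}/\sqrt{N(c)}\Rightarrow\sigma B(\nu)/\sqrt\nu .$$

The limit has the law of $\sigma N(0,1)$, whatever the law of $\nu$, so the convergence holds as $c\to\infty$. Finally, $N(c)\to\infty$ almost surely, so $\hat\sigma(c)\to\sigma$ by the strong law. □

Random normalization is familiar in the Markov chain literature cited in Sect. 1, and we claim no priority for the statement of Corollary 1. It shows that the interval $\bar X_{N(c)}\pm\tilde a\,\hat\sigma(c)/\sqrt{N(c)}$, with $\tilde a$ a normal quantile, is asymptotically valid for every unbiased algorithm with finite positive variance.

For $\alpha=1$, we can also find the exact rate without delay, where [16] gives an upper bound. Suppose that $\sigma^2<\infty$ and $\tau=2^M$, with $M=\lfloor\log_2\tau'\rfloor$ and with $\tau'$ satisfying the hypotheses on the generation time in Theorem 1. Write $L(x)=a(\log x)^\gamma(\log\log x)^\delta$.

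On $[2^j,2^{j+1})$, we have $P(\tau>x)=P(\tau'\ge2^{j+1})$. The integral of $P(\tau>x)$ over this interval is thus asymptotic to $L(2^j)/2$, while that of $P(\tau'>x)$ is asymptotic to $L(2^j)\log2$. Summing over $j$ and using $L(c)=o(r(c))$ gives $\mu(c)\sim r(c)/(2\log2)$. Lemma 2 and Proposition 1 then yield

$$\sqrt{(2\log2)\,c/r(c)}\;(\bar X_{N(c)}-z)\Rightarrow\sigma N(0,1).$$

## 4 A Counterexample

We show that Theorem 3(b) can fail without (8). The reason is that large values of $X$ may occur together with large values of $\tau$, a phenomenon well known for coupled random walks [2, 14].

Let $P(\tau>x)=x^{-3/4}$ for $x\ge1$, and let $X=\pm\sqrt\tau$, with a fair sign independent of $\tau$. All the hypotheses of Theorem 3(b) other than (8) hold, with $z=0$, $\alpha=3/4$, $\rho=3/2$ and $\beta=0$. Its conclusion would give $c^{1/4}\bar X_{N(c)}\Rightarrow Z$, where $Z$ has the law of a positive multiple of $Y(1)\nu_\alpha^{-1/3}$. In particular, $E(|Z|^{3/2})=\infty$.

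Let $\Lambda$ be a unit exponential variable independent of everything else, and put $N^*=N(c\Lambda)$. Conditioning on $\Lambda$, we would obtain

$$c^{1/4}\bar X_{N^*}\Rightarrow\Lambda^{-1/4}Z .\tag{12}$$

Given all the pairs $(X_j,\tau_j)$, the event $\{N^*=n\}$ has probability $e^{-T_n/c}(1-e^{-\tau_{n+1}/c})$. Hence $P(N^*=n)=p^n(1-p)$, where $p=E(e^{-\tau/c})$, and $1-p=O(c^{-3/4})$ by (4). Moreover, given $N^*=n$, the variables $X_1,\dots,X_n$ are iid and symmetric, with variance

$$s^2=E(\tau e^{-\tau/c})/p=O(c^{1/4}).$$

Jensen's inequality and the bound $\sum_{n\ge1}n^{-3/4}p^n\le\Gamma(1/4)(1-p)^{-1/4}$ now give

$$E\big(|\bar X_{N^*}|^{3/2}\big)\le\sum_{n\ge1}(s^2/n)^{3/4}p^n(1-p)\le\Gamma(1/4)\,s^{3/2}(1-p)^{3/4}=O(c^{-3/8}).$$

So the left side of (12) has a bounded absolute moment of order $3/2$. By Fatou's lemma, the right side has a finite one. This contradicts $E(|Z|^{3/2})=\infty$.
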